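# Small Molecules Determine Equivariant Graph Neural Networks on Macromolecules

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on small molecules can improve equivariant graph neural networks on proteins, even though no small molecule fills the receptive field of a protein atom. Here, we prove that small molecules can determine such a network completely. For vector-gated GVP-GNNs with smooth nonlinearities, any depth, and generic weights, one scalar output on arbitrarily small neighborhoods of conformations determines every weight up to relabeling. It therefore determines every scalar and vector feature on structures of any size. Molecules with three atoms suffice, and we give a necessary and sufficient condition on their chemical composition. A wider network that fits the same data must reproduce every neuron and gate on those data. In addition, recovery is Lipschitz stable, which yields a transfer guarantee from a single pretraining task that is uniform over all downstream distributions of structures.

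## 1. Introduction

Labels are plentiful for small molecules and scarce for macromolecules, so it matters how much the former can teach a model about the latter. Jing et al. (2021b) added *vector gating* to geometric vector perceptrons (GVPs; Jing et al., 2021a). They found that layers pretrained on one scalar property of molecules with about 18 atoms improved several tasks on proteins with thousands of atoms. Standard theory does not explain why such data should constrain the network on proteins.

*Transfer learning* guarantees usually require many diverse source tasks, with source inputs that cover the target inputs (Tripuraneni et al., 2020; Zhang et al., 2024). Nonlinear prediction heads can reduce the number of tasks (Xu & Tewari, 2021; Damian et al., 2022), but these results concern a fixed input space. For graphs, Yehudai et al. (2021) showed that a network can fit small inputs perfectly and fail on large ones with new local patterns. Positive results use size-normalized invariant features (Tahmasebi & Weber, 2026) or designed training sets with regularization (Wittig et al., 2026).

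*Identifiability* theorems recover weights from outputs. They are known for tanh networks (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021), open sets of ReLU networks (Grillo & Montúfar, 2026), polynomial residual networks (Dahlgren et al., 2026), deep attention (Konda, 2026), and graph networks with one hidden layer (Zhang et al., 2020). None covers deep equivariant message-passing. There, weights are shared across atoms, scalars multiply vectors, and vectors reach the output only through norms.

Here, we prove that a generic GVP-GNN is identified by its scalar output on small molecules. The number of atoms required does not grow with depth or width, and the molecules need not be designed. To our knowledge, this is the first identifiability theorem for deep equivariant message-passing. We follow Sussmann and Fefferman in locating neurons by their complex poles. To pass through norms and gates, we combine that idea with Ax's transcendence theorem and a rigidity lemma for gated vector sums.

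## 2. Vector-Gated Graph Neural Networks

A *structure* consists of atoms with elements $Z_i\in\{1,\dots,q\}$ and distinct positions $x_i\in\mathbb R^3$. Atoms closer than a cutoff are joined by edges in both directions. The edge $j\to i$ carries its unit vector $e_{ji}$ and an encoding $\phi(r_{ij})$ of its length by Gaussians with distinct centers and a common width.

Algorithm 1 gives the GVP, with $\sigma(u)=1/(1+e^{-u})$ and any fixed $\eta>0$. In the notation of Jing et al. (2021b), $A=W_h$ and $U=W_\mu W_h$. We treat $U$ as a free matrix, as their default choice of $h$ allows.

> **Algorithm 1.** GVP with vector gate
>
> **Input:** scalar features $s$ and vector features $V$, one vector per row.
>
> 1. $\rho\gets\sqrt{\eta+|AV|^2}$ (row-wise) $\;\in\mathbb R^h$
> 2. $z\gets B\rho+Ws+b\;\in\mathbb R^m$
> 3. $y\gets G\tanh z+b_g\;\in\mathbb R^\mu$
> 4. $g\gets\sigma(y)$ and $\xi\gets UV\;\in\mathbb R^{\mu\times3}$
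>
> **Return:** $(\tanh z,\ g\odot\xi)$

**Architecture.** Node $i$ starts with features $\mathbf h_i=(s_i,V_i)=(\iota(Z_i),0)$, where $\iota(Z)\in\mathbb R^n$ is a learned embedding. Each layer computes
$$\mathbf h_i\gets \mathbf h_i+\operatorname*{mean}_{j\to i}\ \mathrm{Msg}\big(\mathbf h_i,\mathbf h_j,\phi(r_{ij}),e_{ji}\big),\qquad \mathbf h_i\gets \mathbf h_i+\mathrm{Upd}(\mathbf h_i),$$
where Msg and Upd are *stacks* of at least two GVPs, and an empty mean is zero. The output $F_\theta$ is produced by a readout GVP without vector outputs, a mean pool, a dense tanh layer, and an affine map to $\mathbb R$.

The very first GVP has one nonzero input vector, $e_{ji}$, so its norms are constant. We give it this single vector input and parameterize it directly by
$$z=\alpha(Z_j)+\beta(Z_i)+W\phi(r_{ij}).$$

The activations are sigmoidal, as in the approximation theorem of Jing et al. (2021b). Their experiments use ReLU instead. We also smooth the norm and omit layer normalization and dropout.

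**Relabeling.** The *layout* of a network is its number of layers and the lengths of its stacks. Its *widths* are the numbers $h,m,\mu$ of each GVP and the size of the dense layer. A *relabeling* is a composition of the following operations, each compensated in the weights that read the affected quantity:

- permuting channels or rows of $A$;
- negating a scalar channel or a row of $A$;
- multiplying a vector channel by a nonzero constant;
- adding a constant to $\iota$, or moving a constant from $\alpha$ to $\beta$.

An operation on node channels applies to all layers at once, because of the residual connections. Relabelings preserve $F_\theta$.

**Generic networks.** We call $\theta$ *generic* if its weights are algebraically independent over $\mathbb Q$ and its widths satisfy three conditions: $h\ge2$ wherever there are norms, $\mu\ge3$ wherever there are gates, and $m\ge n$ in the first GVP of the first update stack. For such widths, which include 16 vector and 100 scalar channels, almost every choice of weights is generic.

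## 3. Pretraining on Small Molecules

A *molecule* is a list of elements together with a graph. Its *conformations* are the positions that produce this graph. A *pretraining family* $\mathcal P$ is a nonempty finite set of molecules in which every atom has at least two neighbors, with a set of conformations of positive Lebesgue measure for each. These sets may be arbitrarily small. A network $\theta'$ *fits* $\theta$ on $\mathcal P$ if $F_{\theta'}=F_\theta$ on all these conformations.

The *contact graph* of $\mathcal P$ has the $q$ elements as vertices. Two elements are joined, with loops allowed, if atoms of those elements are neighbors in some molecule of $\mathcal P$. We call $\mathcal P$ *well mixed* if its contact graph is connected and not bipartite.

For example, a single connected molecule is well mixed if it contains every element and three mutually adjacent atoms. So is the family of triangles with elements $(1,1,Z)$, for $Z=1,\dots,q$.

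## 4. Results

**Theorem 1.** *Let $\theta$ be generic and let $\mathcal P$ be a pretraining family. Let $\theta'$ be a network with the same layout, but arbitrary widths and weights, that fits $\theta$ on $\mathcal P$.*

*(a) At each node and edge of each molecule of $\mathcal P$, every scalar output $s$ and gate $g$ of a GVP of $\theta$ is also computed by the corresponding GVP of $\theta'$, as $\pm s$ and as $g$ or $1-g$. Every width of $\theta'$ is at least the corresponding width of $\theta$.*

*(b) If the widths are equal and $\mathcal P$ is well mixed, then $\theta'$ is a relabeling of $\theta$.*

*(c) If $\mathcal P$ is not well mixed, some network with the widths of $\theta$ fits $\theta$ on $\mathcal P$ and disagrees with it on another structure.*

All proofs are in the Appendix. On a well-mixed family, $\theta$ is thus the unique narrowest fit, so its widths need not be known in advance. Invariant labels determine the equivariant features up to the order and constant scale of their channels. In particular, triangles, which are planar, determine the features of three-dimensional environments with any number of atoms.

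Analytic continuation alone cannot give this conclusion, since it never changes the number of atoms. Indeed, the conclusion fails for smaller molecules and for wider networks.

**Proposition.** *Let $\theta$ be generic.*

*(i) If $q=1$ and there are at least two layers, some network of the same widths agrees with $\theta$ on all diatomics but not on all structures.*

*(ii) If $q\ge2$, then for every $\mathcal P$ some wider network fits $\theta$ on $\mathcal P$ but disagrees with it on another structure.*

**Stability.** A *pretraining distribution* $P$ gives positive probability to each molecule of a well-mixed family and draws its conformation from a density.

**Theorem 2.** *The following holds for almost every generic $\theta$. Let $P$ be a pretraining distribution and $\Theta\ni\theta$ a compact set of weights with the same widths. There is a constant $C$ such that every $\theta'\in\Theta$ admits a relabeling $\tilde\theta$ of $\theta$ with*
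$$|\theta'-\tilde\theta|+\sup_{X,i,l}\big|\mathbf h_i^{l}(X;\theta')-\mathbf h_i^{l}(X;\tilde\theta)\big|+\sup_X|F_{\theta'}(X)-F_\theta(X)|\le C\,\|F_{\theta'}-F_\theta\|_{L^2(P)}.$$
*The suprema range over all structures $X$ of all sizes, all atoms $i$, and all layers $l$.*

**Transfer learning.** Suppose that the pretraining labels have conditional mean $F_\theta$ and the downstream labels have conditional mean $F_\omega$. The network $\omega$ shares its embedding and first few layers with $\theta$, and its other $d$ weights are arbitrary. Labels are bounded and samples are independent.

We fit $M_1\ge2$ samples from $P$ by least squares over $\Theta$ and freeze the shared part. We then fit the other $d$ weights to $M_2\ge 2$ downstream samples by least squares over a sufficiently large fixed ball. Call the result $\hat F$.

**Theorem 3.** *For $\theta,P,\Theta$ as in Theorem 2 and every downstream distribution $P^\ast$ of structures,*
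$$\mathbb E\,\|\hat F-F_\omega\|^2_{L^2(P^\ast)}\le C_1\frac{\log M_1}{M_1}+C_2\frac{d\log(C_1M_2)}{M_2}.$$
*The constants and the ball do not depend on $P^\ast$ or on the sizes of its structures. Moreover, $C_2$ depends only on a bound for the labels and outputs.*

The downstream data therefore pay only for the unshared weights, even when the two distributions have disjoint supports.

## 5. Conclusion

We have shown that one scalar property of small molecules determines a generic vector-gated GNN on all macromolecules, with an error bound independent of their size. The results concern information rather than optimization, and they assume that the tasks are realized by the architecture. We do not bound the constant $C$, which may be very large for tiny molecules or narrow ranges of conformations. Its dependence on the pretraining molecules remains open, as do extensions to ReLU and layer normalization.

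## Appendix

The idea behind Theorem 1 is to sort functions by the number of nested exponentials they require. Working down from the output, we use poles to show that $\theta'$ contains every unit of $\theta$. Working up from the input, we then read off the weights. Primed symbols refer to $\theta'$ when two networks are compared.

### A. Conventions

Fix a molecule of $\mathcal P$ and freeze its graph. Every feature is then real analytic on the connected set of distinct positions, so an identity on a set of positive measure holds everywhere. We regard features as elements of the field $\mathcal M$ of meromorphic germs at one conformation.

"Nonzero" means not identically zero, and "real" means real analytic with real values. Inner and cross products are extended bilinearly, with $|v|^2=\langle v,v\rangle$. A nonzero real vector has $|v|^2\ne0$.

**Sites.** Number the GVPs $t=1,2,\dots$ in order. A *site* of a GVP is a node or directed edge at which it is evaluated. The *predecessors* of a site $p$ of GVP $t+1$ are the sites of GVP $t$ that feed it:

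- $p$ itself, inside a stack and at the readout;
- the edges into $p$, at the start of an update stack;
- the two endpoints of $p$, at the start of a message stack after the first.

For a real row $a$, the input $V_p$ satisfies
$$aV_p=aV_p^\circ+\sum_{r,c}a_{rc}\,g_{rc}\,\xi_{rc}.\tag{1}$$
Here $r$ runs over predecessors and $c$ over vector outputs of GVP $t$. The number $a_{rc}$ is the entry of $a$ that reads this output, divided by the degree if the output is averaged. The term $V_p^\circ$ holds the old node vectors and the edge vector, where present, and is zero inside a stack. We define $s_p^\circ$ in the same way.

**Stages.** The *exponents* of GVP $t$ are the entries of $2z$, at *stage* $2t-1$, and of $y$, at stage $2t$. Note that $\tanh z=2\sigma(2z)-1$. The readout is followed by two more stages, each with a single site: the doubled preactivations of the dense layer, and $F$ itself.

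The *parents* of a quantity are the exponents of the previous stage that occur in its formula. After stage 1, each quantity has one of two forms. A *linear* quantity is an affine combination of $\sigma$ applied to its parents. A *norm* quantity is twice
$$z_k=\sum_aB_{ka}\sqrt{Q_a}+(W_ks_p+b_k),\qquad Q_a=\eta+|aV_p|^2,\tag{2}$$
where $a$ runs over the rows of $A$. Its parents are the $y_{rc}$ behind the gates in (1).

**Fields.** Let $E_{-1}=\mathbb C$, and let $E_0\subset\mathcal M$ consist of the germs algebraic over $\mathbb C(x)$. For $\tau\ge0$, let $E_{\tau+1}$ consist of the germs algebraic over
$$E_\tau\big(e^u:u\in E_\tau\text{ holomorphic}\big).$$
In any network, the quantities of stage $\tau$ lie in $E_\tau$. The terms $V_p^\circ$, $\xi_{rc}$, and $s_p$ in (1) and (2) lie in $E_{2t}$.

### B. Poles and norms

We use the following form of Theorem 3 of Ax (1971). If holomorphic germs $u_1,\dots,u_k$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, then $\mathbb C(u,e^u)$ has transcendence degree over $\mathbb C$ at least $k$ plus the rank of the Jacobian of $u$. Our first lemma is a standard consequence, related to the structure theorem of Risch (1979).

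**Lemma 1.** *If holomorphic $u_1,\dots,u_k\in E_\tau$ are $\mathbb Q$-linearly independent modulo $E_{\tau-1}$, then the $e^{u_i}$ are algebraically independent over $E_\tau$.*

*Proof.* Suppose there is a relation. Unwinding the definition of $E_\tau$ gives holomorphic $v_1,\dots,v_r\in E_{\tau-1}$ such that $u$, $v$, and the coefficients of the relation are algebraic over $\mathbb C(x,e^v)$. We may take the $v_i$ to be $\mathbb Q$-independent modulo $\mathbb C$.

Let $D$ be the number of coordinates of $x$. For all but countably many $\lambda\in\mathbb C$, the tuple $(\lambda x,v,u)$ is $\mathbb Q$-independent modulo $\mathbb C$ and has Jacobian rank $D$. Ax's theorem gives transcendence degree at least $2D+r+k$. But all its generators are algebraic over $\mathbb C(x,e^{\lambda x},e^v,e^u)$, where the relation bounds the degree by $2D+r+k-1$. ∎

Now fix $\tau$, write $E=E_\tau$, and take any finite set of real elements of $E$. Choose integer combinations $w_1,\dots,w_r$ of them that form a basis of the group they generate modulo $E_{\tau-1}$. By Lemma 1, the $T_i=e^{w_i}$ are independent variables over $E$. Let $R=E[T_1^{\pm1},\dots,T_r^{\pm1}]$, with fraction field $K$. Orders and poles refer to primes of $R$. We always build $K$ from a set that contains all exponents under discussion.

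Let $u\notin E_{\tau-1}$ belong to the set. Fix a sign for each primitive vector of $\mathbb Z^r$. After replacing $u$ by $-u$ if necessary, we have
$$u=k(\mathbf n\cdot w+v),$$
with $\mathbf n$ one of the chosen primitive vectors, $k\ge1$ an integer, and $v\in E_{\tau-1}$ real. Then $1+e^u$ is the product of the distinct primes
$$f=e^vT^{\mathbf n}-\varpi,\qquad \varpi^k=-1.$$
At such a prime, $\sigma(u)$ has principal part $\varpi/(kf)$, and $\sigma(-u)=1-\sigma(u)$ has the opposite one.

If two elements share a prime, they have the same $\mathbf n$. Taking absolute values at real points shows that they also have the same $v$ and $\varpi$. We call the prime with $\varpi=e^{i\pi/k}$ the *first pole* of $u$. Any $u'$ that shares it has $k'\ge k$, with equality only if $u'=\pm u$.

**Lemma 2.** *If real $u_1,\dots,u_j\in E_\tau\setminus E_{\tau-1}$ are distinct up to sign, then $1,\sigma(u_1),\dots,\sigma(u_j)$ are linearly independent over $E_\tau$.*

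*Proof.* In a nontrivial relation, take a term with nonzero coefficient and largest $k$. No other term can cancel its first pole. ∎

**Lemma 3.** *Let $y_1,\dots,y_\mu\in E$ be real and $\mathbb Q$-independent modulo $E_{\tau-1}$, with $\mu\ge3$, and put $g_c=\sigma(y_c)$. Let $\zeta$ and $\xi_c\neq0$ be real vectors over $E$. Assume that the $\xi_c$ are all parallel, or that two nonparallel ones remain after any one is deleted. Put*
$$Q=\eta+\Big|\zeta+\sum_cg_c\xi_c\Big|^2,\qquad Q'=\eta+\Big|\zeta'+\sum_c\sigma(y_c')\xi_c'\Big|^2,$$
*where the second sum is finite and its data are real and in $E$, but otherwise arbitrary. If $Q'/Q$ is a square in $K$, then $Q'/Q\in E$ and every $y_c$ equals some $\pm y'_{c'}$. In particular, taking $Q'=\eta$ shows that $Q$ is not a square in $K$.*

*Proof.* We start with a general fact. Let $Y_c$ be monomials with linearly independent exponent vectors in a Laurent ring over $E$, and let $g_c=Y_c/(1+Y_c)$. The ring arises from $E[Y^{\pm1}]$ by a finite unramified extension, which takes roots of monomials, followed by adjoining variables. Hence:

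(∗) A squarefree polynomial in the $g_c$ has order 0 or 1 at every prime not dividing $\prod_c(1+Y_c)$. If it has an irreducible factor other than the $g_c$ and $1-g_c$, then order 1 occurs, so it is not an $E$-multiple of a square.

The basic example is $\eta+|\zeta+g\xi|^2$ with $\zeta$ and $\xi\ne0$ real. It is nonzero at $g=0,1$, and its discriminant is
$$-4\big(\eta|\xi|^2+|\zeta\times\xi|^2\big)\ne0.\tag{3}$$
Setting all but one gate to zero shows that the quadratic $Q$ is squarefree. So $Q$ has order $-2$ at the poles of the $g_c$, and order 0 or 1 elsewhere.

In $Q'$, absorb the terms with $y_c'\in E_{\tau-1}$ into $\zeta'$. Merge terms whose exponents agree up to sign, and drop zero terms. At a pole $f$, the vector inside $Q'$ has principal part $\varpi/f$ times a nonzero real vector over $E$. Thus $Q'$ has order exactly $-2$ there, and $f^2Q'$ reduces modulo $f$ to an element of $E^\times$.

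First, we show that every pole $f$ of $Q'$ is a pole of $Q$. Otherwise $Q$ has order 0 at $f$, by parity. Its reduction $\bar Q$ modulo $f$ is then an $E$-multiple of a square. The ring $R/(f)$ is a Laurent ring with lattice $\mathbb Z^r/\mathbb Z\mathbf n$. The exponent vectors $\bar{\mathbf n}_c$ of the $e^{y_c}$ in this lattice satisfy at most one linear relation, up to scale. There are two cases.

*Some $\bar{\mathbf n}_c$ is zero*, say for $c=1$. Then $g_1$ reduces to an element of $E$, and the other exponent vectors remain independent. The quadratic $\bar Q$ is squarefree: either its quadratic part has rank at least two, or all $\xi_c$ are parallel and its discriminant in $g_2$ is (3) with $\xi=\xi_2$. It contains both $g_2^2$ and $g_3^2$, so it has a factor other than the $g_c$ and $1-g_c$. This contradicts (∗).

*No $\bar{\mathbf n}_c$ is zero.* Renumber so that the relation, if there is one, involves indices 2 and 3. There is then a rational linear functional $\ell$ with $\ell(\bar{\mathbf n}_1)=0$ and $\ell(\bar{\mathbf n}_c)\ne0$ for all $c\ge2$. Give each Laurent polynomial the least value of $\ell$ on its monomials. This is a valuation whose residue field is generated over $E$ by the monomials in $\ker\ell$. Each $g_c$ with $c\ge2$ has residue 0 or 1. So $\bar Q$ has residue $\eta+|\zeta_\ast+g_1\xi_1|^2$ with $\zeta_\ast$ real. This residue must be an $E$-multiple of a square, which again contradicts (∗).

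Next, write $Q'/Q=S^2$. We have shown that $S^2$ has order at least $-1$ at every prime, so $S\in R$. Take any rational functional $\ell$ on $\mathbb Z^r$ that is nonzero on the exponent vectors of all gates of $Q$ and $Q'$. In its valuation, $Q$ has value 0 and $Q'$ has value at least 0. Therefore $\ell\ge0$ on every monomial of $S$. These functionals are dense and closed under negation, so $S\in E$.

Finally, $Q$ and $Q'$ now have the same poles. Among the remaining $y'_{c'}$ that share the first pole of $y_c$, take the one with largest $k'$. Then $k'\ge k$. Its own first pole is not cancelled, since any other term sharing it would have an odd multiple of $k'$ and would also share the first pole of $y_c$. That prime is therefore a pole of $Q$, and so of $g_c$. This gives $k\ge k'$, and hence $y'_{c'}=\pm y_c$. ∎

We also use a standard fact of Kummer theory (Lang, 2002, VI §8): square roots of elements in distinct classes of $K^\times/K^{\times2}$ are linearly independent over $K$.

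### C. Generic networks

In the first stack, the edges $i\to j$ and $j\to i$ with $Z_i=Z_j$ have equal exponents and opposite vectors. We call them *twins*, and count their exponents, gates, and norms once. Two predecessors of one site are never twins.

**Lemma 4.** *A generic network has the following properties.*

*(i) The exponents of stage $\tau$ lie outside $E_{\tau-1}$ and are distinct up to sign. For $\tau\ge2$, they are $\mathbb Q$-independent modulo $E_{\tau-1}$.*

*(ii) Any two vectors $\xi_{pc},\xi_{p'd}$ of one GVP have nonzero inner product with each other and with every edge vector. At one site, the $\xi_{pc}$ are all parallel in the first stack and pairwise nonparallel afterwards.*

*(iii) Each $Q_a$ satisfies the hypotheses on $Q$ in Lemma 3. The $Q_a$ of one GVP, over all rows and sites, lie in distinct nontrivial square classes of $K$.*

*Proof.* The logarithms of the Gaussians, over all centers and atom pairs, are nonconstant and have nonconstant differences. By Lemma 1 with $\tau=0$, the Gaussians are distinct nonconstant monomials in independent variables. Together with 1, they are therefore linearly independent over $E_0$. With genericity, this gives (i) at stage 1.

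For (ii) at $t=1$, we have $\xi_{pc}=U_ce_p$. Two edge vectors have inner product $\pm1$ at collinear positions, so their inner product is nonzero.

We proceed by induction over the stages. At a linear stage, suppose $\sum q_{pc}y_{pc}\in E_{\tau-1}$ with rational $q_{pc}$. Lemma 2 gives $\sum_cq_{pc}G_{c1}=0$ for each $p$, so all $q_{pc}$ vanish. The dense layer is treated in the same way.

By Lemma 1, the gates of GVP $t$ are then independent variables over $E_{2t}$, so we may compare coefficients in (1). Apply (1) to the rows of $U$ in GVP $t+1$.

- The coefficient of any gate of $p$ in $\langle\xi_{pc},e\rangle$ is nonzero by induction.
- If $p$ and $p'$ share a gate, its square has nonzero coefficient in $\langle\xi_{pc},\xi_{p'd}\rangle$. Otherwise, the product of one gate from each does.
- After the first stack, $p$ receives two nonparallel vectors in different input channels. At the start of the first update stack, take them from two different edges. Later, use induction. The product of their gates appears in $\xi_{pc}\times\xi_{pd}$, for $c\ne d$, with a coefficient proportional to their cross product and to a $2\times2$ minor of $U$. This is nonzero.

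Inside the first stack, all vectors at a site are parallel to its edge. This proves (ii).

The hypotheses of Lemma 3 for GVP $t+1$ follow from (ii) for GVP $t$, from $\mu\ge3$, and from the presence of two edges into each node. If two of its $Q_a$ share a square class, they are proportional over $E_{2t}$ and so contain the same gates. They then belong to one site, or to the two directions of one edge at the start of a message stack. Comparing the coefficients of $g_{r1}^2$ and $g_{r2}^2$ gives an algebraic relation among four distinct entries of $A$. This is impossible, which proves (iii).

Finally, suppose $\sum q_{pk}z_{pk}\in E_{2t}$ for GVP $t+1$. By (2), (iii), and Kummer theory, $\sum_kq_{pk}B_{k1}=0$ for each $p$. So all $q_{pk}$ vanish, which proves (i) at this stage. ∎

**Lemma 5.** *Let $(s,V)$ be the input of GVP $t\ge2$ of a generic network at any site.*

*(i) The constant 1 and the entries of $s$ are linearly independent over $\mathbb R$.*

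*(ii) Let $a,d$ be real rows, where $a$ has no zero entry. If $\langle dV,aV\rangle$ is constant, then $d=0$. If $|dV|^2-|aV|^2$ is constant, then $d=\pm a$.*

*Proof.* Every entry of $s$ other than a Gaussian contains its own scalar output of GVP $t-1$. Lemma 2 and the independence of the Gaussians give (i).

For (ii), suppose $\sum_{k,l}H_{kl}\langle V_k,V_l\rangle$ is constant, with $H$ real and symmetric. Each gate feeds one channel. By Lemma 4(ii), the quadratic terms in the gates force $H_{kl}=0$ whenever neither channel is the edge vector. The linear terms then force $H_{kl}=0$ when exactly one is. So the quadratic form $H$ is a multiple of the square of the edge coordinate, or zero if there is no edge channel.

Apply this to the product of the linear forms $d$ and $a$, and to that of $d-a$ and $d+a$. In neither pair can both forms be supported on the edge coordinate. One factor must therefore vanish. ∎

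### D. Proof of Theorem 1(a)

*Claim: if $\theta'$ fits the generic network $\theta$, then every exponent of $\theta$ occurs in $\theta'$, up to sign, at the same stage and site, and no width of $\theta'$ is smaller.*

Say that a quantity $u$ of $\theta$ *matches* a quantity $u'$ of $\theta'$ at the same stage if $u=\pm u'$.

First, we show that if $u$ matches $u'$, then every parent of $u$ matches a parent of $u'$. For linear quantities this is Lemma 2, since all coefficients in $u$ are nonzero. For norm quantities, sort the terms of (2) by square class. By Lemma 4(iii) and Kummer theory, the class of each $Q_a$ contains some $Q'_{a'}$. Lemma 3 then matches the parents.

This argument also gives $h'\ge h$. If $h'=h$, the map $a\mapsto a'$ is a bijection that does not depend on $k$. A match $z_k=\varepsilon z'_{k'}$ then splits into
$$B_{ka}\sqrt{Q_a}=\varepsilon B'_{k'a'}\sqrt{Q'_{a'}}\quad\text{for all }a,\qquad W_ks+b_k=\varepsilon(W'_{k'}s'+b'_{k'}).\tag{4}$$

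Next, we show by upward induction that matching exponents sit at the same node, or on the same unordered pair of atoms. At stage 1, this follows from the independence of the Gaussians. It is inherited whenever the parents sit at the site itself. At the start of a later message stack, the parents identify both endpoints. At the start of an update stack, a match between node $i$ of $\theta$ and node $i'$ of $\theta'$ forces every edge at $i$ to contain $i'$. Since $i$ has two neighbors, $i'=i$.

Finally, we descend from the match $F_\theta=F_{\theta'}$. Every exponent is a parent of some quantity at the next stage. Distinct predecessors of a site are distinct nodes or lie on distinct pairs. So each exponent of $\theta$ has a match at exactly its own site. The exponents of $\theta$ at one site are distinct up to sign, which gives the remaining inequalities between widths. ∎

### E. Proof of Theorem 1(b) and (c)

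*Claim: if the widths are equal and $\mathcal P$ is well mixed, then $\theta'$ is a relabeling of $\theta$.*

At each stage and site, the exponents of the two networks now agree up to a signed permutation, and (4) holds. Both facts survive any relabeling of $\theta'$. We assume that the GVPs before $t$ have equal weights, and extend this to GVP $t$ in three steps.

**Step 1: scalar weights.** For $t=1$, the Gaussian coefficients show that $W'$ is a signed row permutation of $W$. The rows of $W$ are nonzero and distinct up to sign, so the signed permutation is the same at every edge of every molecule. Undo it by relabeling. Then
$$(\alpha'-\alpha)(Z)+(\beta'-\beta)(Z^\ast)=0$$
for every ordered pair $(Z,Z^\ast)$ adjacent in the contact graph. The bipartite double cover of a connected nonbipartite graph is connected. Hence $\alpha'-\alpha$ and $\beta'-\beta$ are opposite constants, which a relabeling removes.

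For $t\ge2$, the vector inputs agree. By (4), $Q'_{a'}=\kappa^2Q_a$ for a constant $\kappa>0$. Lemma 5(ii) gives $a'=\pm\kappa a$, and then the term $\eta$ forces $\kappa=1$. Relabel so that $A'=A$. If the scalar inputs also agree, (4) and Lemma 5(i) show that $(B',W',b')$ is a signed row permutation of $(B,W,b)$.

The scalar inputs may differ at the start of the first update stack, by the constants $(\iota'-\iota)(Z_i)$. The same argument still matches $B$ and $W$. The signed permutation is determined by $W$, so it is the same at every node, and we undo it. This leaves
$$W(\iota'-\iota)(Z)+b'-b=0$$
for every element $Z$. Here $W$ is injective, since $m\ge n$. So $\iota'-\iota$ is constant, and a relabeling makes $\iota'=\iota$ and $b'=b$.

In every case with gates, Lemma 2 now matches the rows of $(G,b_g)$ up to a signed permutation. Thus there are a permutation $\pi$ and a set $J$ such that, at all sites,
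$$g'_{\pi c}=g_c\quad(c\notin J),\qquad g'_{\pi c}=1-g_c\quad(c\in J).$$

**Step 2: vector weights.** Fix a site $p$ of GVP $t+1$ and a row $a$ of its matrix $A$. By (4), $Q'_{a'}=\kappa^2Q_a$ for a constant $\kappa>0$. We compare coefficients of the gates in (1).

The coefficient of $g_{rc}^2$ gives
$$|a'_{r,\pi c}\,U'_{\pi c}V_r|^2=|\kappa\, a_{rc}\,U_cV_r|^2.$$
So $U'_{\pi c}=\lambda_cU_c$ with $\lambda_c\ne0$, by Lemma 5(ii), or trivially if $t=1$.

The vectors $\xi_{rc}$ have nonzero inner products. After negating $a'$ if necessary, the mixed quadratic coefficients therefore give
$$\pm\lambda_c\,a'_{r,\pi c}=\kappa\, a_{rc},\tag{5}$$
with the minus sign exactly when $c\in J$. Consequently $a'V'_p=\kappa\, aV_p+\delta$, where
$$\delta=(a'-\kappa a)V_p^\circ-\kappa\sum_r\sum_{c\in J}a_{rc}\,\xi_{rc}.$$
The linear coefficients now give $\langle\delta,\xi_{r1}\rangle=0$ for every $r$.

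We claim that $J$ is empty. If GVP $t$ begins its stack, then $V_p^\circ=0$ and there is one predecessor. Lemma 5(ii), or direct inspection if $t=1$, gives $\sum_{c\in J}a_{rc}U_c=0$. Otherwise, expand $\langle\delta,\xi_{r1}\rangle$ in the gates of GVP $t-1$, which do not occur in $V_p^\circ$. The coefficient of the square of the first gate at $r$ is a nonzero multiple of $\sum_{c\in J}a_{rc}U_{c1}$. In both cases this sum vanishes, and genericity forces $J=\emptyset$.

The outputs of GVP $t$ now agree up to a signed permutation of scalars and a scaled permutation of vectors. If GVP $t$ does not end a stack, we remove these by relabeling its outputs. If it ends the first stack, we relabel the node channels.

**Step 3: residual connections.** Suppose that GVP $t$ ends a later stack, which begins with GVP $t_0$. No relabeling is available, so we must show that none is needed.

Let $i$ be $p$ if $p$ is a node, and the receiver if $p$ is an edge $j\to i$. By the *$i$-block* of a row, we mean the entries that read node $i$. For an update stack, also choose a neighbor $l$ of $i$, with $l\ne j$ if $p$ is an edge. The outputs of GVP $t_0-1$ at the edge $l\to i$ then occur in the $i$-block of $(s_p^\circ,V_p^\circ)$ and nowhere else in it.

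We have $\delta=(a'-\kappa a)V_p^\circ$, which involves no gate of the stack. Start from $\langle\delta,\xi_{r1}\rangle=0$ and extract the coefficient of the first gate at $r$ of GVPs $t-1,\dots,t_0$ in turn. This shows that $\delta$ is orthogonal to the vector $\xi_{r1}$ of GVP $t_0$.

For a message stack, $V_p^\circ$ is part of the input of GVP $t_0$ at $r$, so Lemma 5(ii) gives $a'=\kappa a$. For an update stack, take $r=i$ and extract the squares of the gates at $l\to i$. In both cases, $a'=\kappa a$ on the $i$-block.

By (5), $\lambda_c=a_c/a_{\pi c}$ on this block, for every row $a$. There are at least two rows, so genericity forces $\pi c=c$ and $\lambda_c=1$.

For the scalars, let output $\pi k$ of $\theta'$ be $\varepsilon_k$ times output $k$ of $\theta$, where $\pi$ now denotes the scalar permutation. At $p$, equation (4) says that $w\cdot s_p-w'\cdot s'_p$ is constant, for a row $w$ of $W$ and a signed row $w'$ of $W'$. Lemma 2, applied to the outputs of GVP $t$, gives $w_k=\varepsilon_kw'_{\pi k}$ on each node block. It follows that $(w-w')\cdot s_p^\circ$ is constant.

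Apply Lemma 2 again, now to the outputs of GVP $t_0-1$. Use those at $i$ for a message stack and those at $l\to i$ for an update stack. This gives $w=w'$ on the $i$-block. So $w_k=\varepsilon_kw_{\pi k}$, and genericity forces $\pi k=k$ and $\varepsilon_k=1$.

This completes the induction. Step 1 handles the readout GVP, and Lemma 2 then identifies the dense layer and the final affine map. Part (b) follows.

For (c), the double cover of the contact graph is disconnected. Choose one component. Add a nonzero constant to $\alpha$ on its sender vertices, and subtract it from $\beta$ on its receiver vertices. No preactivation changes on $\mathcal P$. However, $\alpha(Z)+\beta(Z^\ast)$ changes for some pair of elements while $W$ stays fixed, so the result is not a relabeling. Applying (b) to any well-mixed family shows that the outputs differ on some structure. ∎

### F. Proof of the Proposition

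For (i), the two atoms of a diatomic have equal scalar features by symmetry. In the first GVP of the second layer, add a matrix to the sender block of $W$ and subtract it from the receiver block. Nothing changes on diatomics. Relabelings only permute and negate the entries of this $W$, so we can choose the matrix so that the result is not a relabeling. By Theorem 1(b), the outputs differ on some triangle.

For (ii), we follow the spirit of Yehudai et al. (2021). Add a scalar channel through the first stack that carries a positive multiple of $\mathbf 1[Z_j=1]$. After averaging, a new node channel holds a multiple of the fraction $f_i$ of neighbors of element 1. Let later stacks write zero to it. One more readout channel gives the pooled value $\chi=\operatorname{mean}_i\tanh f_i$.

On $\mathcal P$, $\chi$ takes finitely many values, say $k$. Some nonzero combination $\psi$ of the independent functions $\tanh(\chi),\dots,\tanh((k+1)\chi)$ vanishes at all of them. Use new dense units to add $\psi(\chi)$ to the output. Over all structures, $\chi$ takes infinitely many values in $[0,1]$, whereas $\psi$ has finitely many zeros there. ∎

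### G. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The inputs are bounded, and the network consists of smooth maps and averages. By induction over the layers, every feature and each of its derivatives in the weights is bounded on bounded sets of weights, uniformly over all structures. It therefore suffices to bound $|\theta'-\tilde\theta|$. The same fact shows that $\Phi:\theta\mapsto F_\theta\in L^2(P)$ is smooth.

The rank of $d\Phi$ is the dimension of the span of the analytic functions $\partial F_\theta/\partial\theta_k$. It depends on $P$ only through its list of molecules, and it is maximal outside the zero set of a nonzero analytic function of $\theta$. There are countably many lists, so almost every $\theta$ has maximal rank for all of them.

By Theorem 1(b), the fiber $\mathcal Z=\Phi^{-1}(F_\theta)$ consists of the relabelings of $\theta$. Relabelings are diffeomorphisms that preserve $\Phi$, so the rank is maximal throughout $\mathcal Z$.

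Near $\theta_0\in\mathcal Z$, let $u$ be the orthogonal projection of $\Phi-F_\theta$ onto the range of $d\Phi(\theta_0)$. Complete $u$ to local coordinates $(u,v)$. Since the rank is maximal, $\Phi$ does not depend on $v$. Hence $(0,v)\in\mathcal Z$, and near $\theta_0$ we have
$$\operatorname{dist}(\theta',\mathcal Z)\le C|u|\le C\,\|F_{\theta'}-F_\theta\|_{L^2(P)}.$$
Finitely many such neighborhoods cover $\mathcal Z\cap\Theta$. On the compact remainder of $\Theta$, the $L^2(P)$ error is bounded away from zero, and we take $\tilde\theta=\theta$. ∎

*Proof of Theorem 3.* We use the standard bound for least squares (see Györfi et al., 2002, Chapter 11). Suppose that the labels and a function class are bounded, and that the class has a sup-norm $\epsilon$-cover of size $\mathcal N$. With $M$ samples, the expected squared $L^2$ error is at most twice the best such error in the class, plus
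$$c\Big(\epsilon+\frac{1+\log\mathcal N}{M}\Big),$$
where $c$ depends only on the bounds.

Our classes are Lipschitz in their weights, uniformly over structures. With $d$ free weights and $\epsilon=1/M$, this gives $\log\mathcal N\le d\log(CM)$. In particular, the pretrained network $\hat\theta$ satisfies
$$\mathbb E\|F_{\hat\theta}-F_\theta\|^2_{L^2(P)}\le C\,\frac{\log M_1}{M_1}.$$

Theorem 2 gives a nearby relabeling $\tilde\theta$, which lies in a fixed bounded set. Its shifts are therefore bounded. Since $\theta$ has no zero weights, the matrices $A$ bound the inverses of its vector scale factors. The matrices $U$ bound the factors themselves, by induction from the edge vector.

Apply the same relabeling of node channels to the unshared part of $\omega$. The resulting $d$ weights lie in a fixed ball, and they compute $F_\omega$ when placed on the shared layers of $\tilde\theta$. Placed on those of $\hat\theta$, they compute a function within $C\|F_{\hat\theta}-F_\theta\|_{L^2(P)}$ of $F_\omega$ on every structure.

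Finally, apply the least-squares bound to the downstream sample, conditionally on $\hat\theta$, and take expectations. ∎
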